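# Tight Query Bounds for Sparse M-Matrix Quadratics and Weighted Personalized PageRank with Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic whose Hessian is a positive definite M-matrix can be minimized over the nonnegative orthant by reading only the $k$ rows in the support of the minimizer. The PageRank algorithms of Martínez-Rubio, Wirth and Pokutta rest on this property. We determine how far it extends.

With $r$ linear side constraints, the worst-case number of row queries is $\Theta(k\min\{r+1,k\})$, with or without randomization. For deterministic algorithms, fixed $r$ and growing $k$, it is $(r+1-o(1))k$. The lower bounds hold at constant relative accuracy for $\ell_1$-regularized PageRank on weighted graphs with loops, with teleportation parameter at most $1/(64r)$ and constraints that give equal mass to disjoint groups of vertices.

Without side constraints, suppose the Hessian is positive definite and its positive off-diagonal entries have matching number $\nu$. For fixed $\nu\ge1$, the deterministic cost of exact minimization is $(2\nu+1+o(1))k$.

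## 1. Problem

We study

$$
\min\Big\{g(x)\stackrel{\text{def}}{=}\tfrac12\langle x,Qx\rangle-\langle b,x\rangle\ \Big|\ x\in\mathbb R^n_{\ge0},\ Ax=c\Big\}. \tag{P}
$$

Here $A\in\mathbb R^{r\times n}$, and $Q$ is a *Stieltjes matrix*: it is symmetric and positive definite, with $Q_{ij}\le0$ for $i\ne j$. Any of the $r$ equations may be replaced by an inequality $\ge$. We assume feasibility and write $x^*$ for the minimizer, $\mathcal S^*=\operatorname{supp}(x^*)$ and $\operatorname{vol}(\mathcal S^*)=\operatorname{nnz}(Q_{\mathcal S^*,:})$.

The case $r=0$ is the problem of [MWP23]. Their geometric lemma certifies that a coordinate lies in $\mathcal S^*$ before its row is read, so their algorithms never read any other row. We ask what must be paid when constraints are added, or when the sign condition fails in a few places.

**Access.** The algorithm knows $b,A,c$. A *query* returns one row of $Q$. A *probe* returns the next nonzero entry of a chosen row and says whether it is the last. Arithmetic is exact, and query counts are worst-case. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

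**PageRank.** Let $W\ge0$ be the symmetric weight matrix of a graph, with loops allowed. Put $d=W\mathbf 1>0$ and $D=\operatorname{diag}(d)$. For a seed distribution $s$, teleportation parameter $\alpha\in(0,1)$ and regularization $\rho>0$, take

$$
Q=D^{-1}\Big(\alpha D+\frac{1-\alpha}{2}(D-W)\Big)D^{-1},\qquad b=\alpha\big(D^{-1}s-\rho\mathbf 1\big). \tag{1}
$$

This is the problem of [FRS+19, MWP23] with their variable multiplied by $D^{1/2}$, so that $x_v$ is the PageRank mass of $v$. Given disjoint groups $G_0,\dots,G_r$, the $r$ *parity constraints* require all the sums $\sum_{v\in G_l}x_v$ to be equal.

Degrees are not given in advance. In the PageRank lower bound, a query at $v$ returns the weights of all edges at $v$ and the degrees of all its neighbors. This information determines row $v$.

## 2. Results and comparison

**Theorem 1 (Lower bound).** Let $r\ge1$, $N\ge2$ and $0<\alpha\le 1/(64r)$. There is a family of instances (1) on weighted graphs with loops, with $r$ parity constraints and common $b,A,c$, in which

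$$|\mathcal S^*|=N+3r,\qquad \operatorname{vol}(\mathcal S^*)=N+\mathcal O(r\sqrt{rN}).$$

On this family, finding a feasible $x$ with $g(x)-g(x^*)\le\frac1{128}\big(g(0)-g(x^*)\big)$ takes

1. at least $(r+1)N-r$ queries for a deterministic algorithm;
2. at least $(r+1)N/8-r$ queries for a randomized algorithm.

**Theorem 2 (Matching algorithm).** Problem (P) can be solved exactly and deterministically with at most $(r+1)|\mathcal S^*|$ queries. It can also be solved with at most $(r+1)\operatorname{vol}(\mathcal S^*)$ probes. Both algorithms run in polynomial time on rational data.

Letting $N\to\infty$ in Theorem 1 shows that, for deterministic algorithms, neither factor $r+1$ can be lowered. The cost stops growing once $r$ reaches the order of $|\mathcal S^*|$.

**Theorem 3 (Arbitrary convex constraints).** Let $Q$ be Stieltjes, and replace the feasible set of (P) by any known nonempty closed convex set $X\subseteq\mathbb R^n_{\ge0}$. A deterministic algorithm with unrestricted computation finds $x^*$ with at most $|\mathcal S^*|(|\mathcal S^*|+1)/2$ queries.

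**Theorem 4 (Positive entries).** Let $r=0$, and let $Q$ be any symmetric positive definite matrix. Let $\nu$ be the largest number of disjoint pairs $\{i,j\}$, $i\ne j$, with $Q_{ij}>0$.

1. A deterministic algorithm that knows only $b$ finds $x^*$ with at most $(2\nu+1)(|\mathcal S^*|+\nu)+\nu$ queries.
2. For all $\nu\ge1$ and $k\ge2$, there is a family with this value of $\nu$ and $|\mathcal S^*|=k$ on which finding $x^*$ takes at least $(2\nu+1)k-1$ deterministic queries, or $(2\nu+1)k/4$ randomized queries.

The table lists the query bounds for $k=|\mathcal S^*|$. The lower bounds in its second row assume $k\ge3r+2$.

| Setting | Upper bound | Deterministic lower bound | Randomized lower bound |
|---|---|---|---|
| Stieltjes, $r=0$ [MWP23] | $k$ | | |
| Stieltjes, $r\ge1$ constraints | $(r+1)k$ | $(r+1)(k-3r)-r$ | $(r+1)(k-3r)/8-r$ |
| Stieltjes, convex constraints | $k(k+1)/2$ | $\Omega(k^2)$ | $\Omega(k^2)$ |
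| Matching number $\nu\ge1$, $r=0$ | $(2\nu+1)(k+\nu)+\nu$ | $(2\nu+1)k-1$ | $(2\nu+1)k/4$ |

### Other related works

For $r=0$, growing the support one coordinate at a time goes back to Chandrasekaran [Cha70], and the least-element property behind it to Cottle and Veinott [CV72]. Running times in terms of the support appear in [FRS+19, MWP23, WY26]. On unweighted graphs, [CWY26, Zho26] reach $\widetilde{\mathcal O}(\operatorname{vol}(\mathcal S^*)\min\{|\mathcal S^*|,\alpha^{-1/2}\})$. For the related task of approximating PageRank, [LXYZ26] obtain almost linear work, assuming idealized linear solves. None of these bounds allows side constraints. The lower bound of [FM26] concerns one method, FISTA, whereas ours cover all algorithms.

Constraints on group masses are studied in fair PageRank; see [KK26]. Greedy methods need no sign condition, but their sparsity guarantee grows with the condition number and the accuracy [SSZ10]. We know of no earlier bound, in the settings of Theorems 2–4, that depends only on the support and on $r$ or $\nu$.

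Several ideas are borrowed. Repeatedly adding a small set that must meet the solution is the pattern of Clarkson's algorithm [Cla95]. Spending equally on its members is the device of [BE81]. Theorem 3 uses the classical conversion of intersecting certificates into a decision tree [BI87]. The layout of our hard instance follows the pointer functions of [GPW15, ABB+17]. The work in Theorem 1 lies in making an undirected diffusion behave like a one-way pointer.

## 3. A geometric lemma

Call a row *clean* if it has no positive off-diagonal entry. We let unread rows be unclean, so that the lemma also serves for Theorem 4.

**Lemma 5.** Suppose:

- $Q$ is symmetric positive definite, and the rows in $R\subseteq[n]$ are clean. Let $C=\{x\ge0\mid\operatorname{supp}(x)\subseteq R\}$.
- $g_y(x)=g(x)-\langle y,Ax\rangle$ has minimizer $x(y)$ over $\mathbb R^n_{\ge0}$ and minimizer $x^R(y)$ over $C$.
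- $Y\subseteq\mathbb R^r$ is a nonempty polyhedron. For $B\subseteq[n]\setminus R$, let
$$K_B=\{y\in Y\mid\nabla_jg_y(x^R(y))\ge0\text{ for all }j\in B\}.$$
Abbreviate $K_j=K_{\{j\}}$ and $K=K_{[n]\setminus R}$.
- $\Psi:\mathbb R^r\to\mathbb R$ is convex and differentiable, and $y^*$ minimizes it over $Y$.
- If $K=\emptyset$, then $H=Y$. Otherwise $\hat y$ minimizes $\Psi$ over $K$, and $H=\{y\in Y\mid\langle\nabla\Psi(\hat y),y-\hat y\rangle<0\}$.

Then:

1. A point $y\in Y$ lies in $K_B$ if and only if some $x\in C$ has $\nabla_ig_y(x)\ge0$ for all $i\in R\cup B$. Hence $K_B$ is a polyhedron that depends on $Q$ only through the rows in $R$. For $y\in K$, we have $x(y)=x^R(y)$.
2. If row $j\notin R$ is clean and $y\in Y\setminus K_j$, then $x_j(y)>0$.
3. If $H=\emptyset$, then $\hat y$ minimizes $\Psi$ over $Y$. Otherwise $H\cap K=\emptyset$, and every inclusion-minimal $B$ with $H\cap K_B=\emptyset$ has $1\le|B|\le r+1$. Moreover, some $j\in B$ has an unclean row or satisfies $x_j(y^*)>0$.

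**Proof of 1.** Put $\bar x=x^R(y)$. If $y\in K_B$, take $x=\bar x$.

Conversely, let $x$ be as stated, and put $p=(\bar x-x)^+$ and $q=(x-\bar x)^+$. On $\operatorname{supp}(p)$ we have $\bar x_i>0$, so $\nabla_ig_y(\bar x)=0\le\nabla_ig_y(x)$. Since $p$ and $q$ have disjoint supports inside $R$,

$$0\ge\langle p,Q(\bar x-x)\rangle=\langle p,Qp\rangle-\langle p,Qq\rangle\ge\langle p,Qp\rangle.$$

Thus $p=0$, that is, $\bar x\le x$. By symmetry, $Q_{ji}\le0$ for $i\in R$ and $j\in B$. Therefore $\nabla_jg_y(\bar x)\ge\nabla_jg_y(x)\ge0$, and $y\in K_B$.

The conditions on $(x,y)$ are linear, so $K_B$ is a projection of a polyhedron. If $y\in K$, then $\bar x$ satisfies the optimality conditions over the whole orthant.

**Proof of 2.** Suppose $x_j(y)=0$. Obtain $x\in C$ by zeroing the coordinates of $x(y)$ outside $R$. For $i\in R\cup\{j\}$, row $i$ is clean and the nonnegative vector $x(y)-x$ vanishes at $i$. Hence $\nabla_ig_y(x)\ge\nabla_ig_y(x(y))\ge0$. Statement 1 gives $y\in K_j$, a contradiction.

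**Proof of 3.** If $H=\emptyset$, then $K\neq\emptyset$ and $\hat y$ satisfies the first-order optimality condition over $Y$.

Assume $H\ne\emptyset$. We claim that $H\cap K=\emptyset$ and $y^*\in H$. Both are immediate if $K=\emptyset$. Otherwise, the first is the optimality condition of $\hat y$ over $K$. For the second, $H\neq\emptyset$ shows that $\hat y$ is not optimal over $Y$, so

$$\langle\nabla\Psi(\hat y),y^*-\hat y\rangle\le\Psi(y^*)-\Psi(\hat y)<0.$$

A minimal $B$ is nonempty because $K_\emptyset=Y$. By Helly's theorem, a finite family of convex sets in $\mathbb R^r$ with empty intersection has a subfamily of at most $r+1$ sets with empty intersection. Applied to the sets $H\cap K_j$, $j\in B$, this gives $|B|\le r+1$. Finally, $y^*\in H$ implies $y^*\notin K_j$ for some $j\in B$. If that row is clean, statement 2 applies. ∎

## 4. Algorithmic scheme

As in [MWP23], call a coordinate *good* if it belongs to $\mathcal S^*$.

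If an optimal multiplier $y^*$ were known, (P) would reduce to the case $r=0$, and a negative gradient entry would certify a good coordinate. Without $y^*$, each unread coordinate $j$ gives only a conditional certificate: it is good unless $y^*\in K_j$.

Lemma 5 finds at most $r+1$ of the sets $K_j$ that cannot all contain $y^*$. We read the corresponding rows and charge them to the good one among them. For $r=0$, this is the usual rule of adding one coordinate with negative gradient.

## 5. An exact algorithm: Helly Sets for PageRank (HSPR)

Let $Y$ consist of the $y\in\mathbb R^r$ with $y_l\ge0$ for every inequality constraint $l$. Start with $R=\emptyset$ and repeat the following round.

1. Solve the convex quadratic program
$$\min\big\{\tfrac12\langle x,Qx\rangle-\langle c,y\rangle\ \big|\ x\in C,\ y\in Y,\ Qx-b-A^\top y\ge0\big\}. \tag{2}$$
2. If (2) is infeasible, put $H=Y$. Otherwise, take a solution $(\hat x,\hat y)$ and put $H=\{y\in Y\mid\langle A\hat x-c,y-\hat y\rangle<0\}$. If $H=\emptyset$, return $\hat x$.
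3. Start from $B=[n]\setminus R$. Go through its indices, deleting each one whose deletion preserves $H\cap K_B=\emptyset$.
4. In the query version, query every row in $B$. In the probe version, make one probe in every row in $B$. Add all completely read rows to $R$.

Steps 1–3 use only the rows in $R$.

**Proof of Theorem 2.** Consider the negated dual function

$$\Psi(y)=-g_y(x(y))-\langle c,y\rangle=\tfrac12\langle x(y),Qx(y)\rangle-\langle c,y\rangle,$$

where the second equality is complementary slackness. The conjugate of a strongly convex function is differentiable, so $\Psi$ is convex with $\nabla\Psi(y)=Ax(y)-c$.

The optimality condition for $\Psi$ over $Y$ says that $x(y)$ is feasible for (P) and complementary to $y$. The minimizers of $\Psi$ over $Y$ are therefore the KKT multipliers of (P). They exist because the constraints are linear, and each satisfies $x(y^*)=x^*$.

By Lemma 5.1, (2) is feasible if and only if $K\ne\emptyset$. Let $(x,y)$ be feasible for (2). Then $y\in K$, and $\bar x=x(y)$ is also feasible with this $y$. Moreover,

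$$\langle\bar x,Q(x-\bar x)\rangle=\langle\bar x,\nabla g_y(x)\rangle\ge0.$$

It follows that $\langle x,Qx\rangle\ge\langle\bar x,Q\bar x\rangle$, with equality only for $x=\bar x$. So (2) minimizes $\Psi$ over $K$, and $\hat x=x(\hat y)$. The minimum is attained because (2) is a convex quadratic program bounded below by $\Psi(y^*)$.

Thus $H$ is the set of Lemma 5. If it is empty, $\hat x=x^*$. Otherwise, Step 3 produces a minimal $B$. This set has at most $r+1$ elements and contains a good coordinate outside $R$.

Each execution of Step 4 therefore makes at most $r+1$ queries, one of them to a new good row. In the probe version it makes at most $r+1$ probes, one of them to a new entry of a good row. This proves termination and both bounds.

Each round solves one convex quadratic program and, by Lemma 5.1, one linear program per test. These take polynomial time on rational data [KTK79]. ∎

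The computation is local when the constraints are structured. If $j\notin R$ has no neighbor in $R$, then $K_j$ depends only on the pair $(b_j,A_{:,j})$. Suppose the coordinates are listed in $t$ classes on which this pair is constant. Steps 1 and 3 then need only one such $j$ from each class. The probe version runs in time polynomial in $r$, $t$, $\operatorname{vol}(\mathcal S^*)$ and the bit length of entries and indices.

## 6. A lower bound: parity constraints and one-way pointers

In the hard instance, one group contains a hidden *source*. Every other group contains a hidden *root* of large degree. The source feeds each root through one leaf of a tree. This route is easy to follow from the source, but from the root all leaves look alike.

### 6.1. The instances

Put $M=(r+1)N$ and $\Delta=\lceil\sqrt M\rceil\ge2$. Define

$$\gamma_1=20\Delta,\qquad\gamma_2=11-\frac{10}{3\Delta},\qquad\gamma_3=1+\gamma_2+\frac{12-\gamma_2}{4\Delta},$$

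$$\sigma_+=8+4r\gamma_3,\qquad\sigma_-=-\frac1{18\Delta^2},\qquad\delta=\frac1{(N-1)\sigma_+}.$$

Then $9<\gamma_2<11$, $0<\gamma_3<12$ and $\sigma_+\le56r$.

The vertex set consists of groups $G_0,\dots,G_r$ of size $N$, with union $U$, and two pools $\Pi_1,\Pi_2$ of size $3M\Delta^2$. This partition is public. Vertices of $\Pi_1$ have degree $\Delta$, and vertices of $\Pi_2$ have degree $1$. An instance is given by the following hidden choices.

- One group $G_j$ contains the source, of degree $1$. Every other group contains one root, of degree $18\Delta^2$. All remaining vertices of $U$ are *plain* and have degree $\delta$.
- Each root has $\Delta$ children in $\Pi_1$, joined to it with conductance $\gamma_1$. Each child has $\Delta$ leaves in $\Pi_2$, joined to it with conductance $\gamma_2$. The $r$ trees are disjoint.
- One leaf of each tree is *marked* and is joined to the source with conductance $\gamma_3$.

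An edge of conductance $\gamma_{vw}$ has weight $W_{vw}=\frac{2\alpha}{1-\alpha}\gamma_{vw}$. The conductances at any vertex $v$ sum to at most $31r\,d_v$, and $\frac{2\alpha}{1-\alpha}\le\frac1{31r}$. We can therefore complete each degree with a loop of nonnegative weight. There are no other edges.

The seed distribution is proportional to degree on $U$, that is, $s_v=d_v/d(U)$ for $v\in U$. The total degree $d(U)$ is the same in all instances. Put

$$\sigma_0=\frac{\sigma_++r\sigma_-}{r+1}>0,\qquad\lambda=\frac1{(\sigma_0+12/\Delta)\,d(U)},\qquad\rho=\frac{12\lambda}\Delta.$$

Then $b/(\alpha\lambda)$ equals $\sigma_0$ on $U$ and $-12/\Delta$ elsewhere, whatever the hidden choices.

The constraints are homogeneous, so replacing $g(x)$ by $g(\lambda x)/(\alpha\lambda^2)$ changes neither the support nor the relative accuracy. We use this normalization from now on. With $u=D^{-1}x$, it reads

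$$g(x)=\frac12\sum_v\frac{x_v^2}{d_v}+\frac12\sum_{\{v,w\}}\gamma_{vw}(u_v-u_w)^2-\sigma_0\sum_{v\in U}x_v+\frac{12}\Delta\sum_{v\notin U}x_v. \tag{3}$$

### 6.2. The minimizer

**Lemma 6.** The nonzero coordinates of $x^*$ are those in the table. In particular, $|\mathcal S^*|=N+3r$ and $\operatorname{vol}(\mathcal S^*)=N+r(2\Delta+7)$. Also, $g(0)-g(x^*)\le252r$.

| Vertex | $d_v$ | $u_v$ | $x_v^*$ |
|---|---|---|---|
| plain vertex of $G_j$ | $\delta$ | $\sigma_+$ | $1/(N-1)$ |
| source | $1$ | $8$ | $8$ |
| marked leaf | $1$ | $4$ | $4$ |
| parent of a marked leaf | $\Delta$ | $1/\Delta$ | $1$ |
| root | $18\Delta^2$ | $1/(2\Delta^2)$ | $9$ |

**Proof.** Every group has mass $9$, so the point is feasible.

Let $\sigma_v$ equal $\sigma_+$ on $G_j$, $\sigma_-$ on the other groups, and $-12/\Delta$ outside $U$. The vector $\sigma-b$ vanishes outside $U$ and is constant on each group, with constants that sum to zero. Hence $\sigma=b+A^\top y$ for some $y$. By the KKT conditions, it suffices to show

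$$F_v\stackrel{\text{def}}{=}x_v+\sum_w\gamma_{vw}(u_v-u_w)\ \ge\ \sigma_vd_v,$$

with equality where $x_v>0$. In the order of the table, the equalities are

$$
\begin{aligned}
F_v&=\delta\sigma_+,\\
F_v&=8+4r\gamma_3=\sigma_+,\\
F_v&=4+\gamma_2\Big(4-\frac1\Delta\Big)-4\gamma_3=-\frac{12}\Delta,\\
F_v&=1+\gamma_1\Big(\frac1\Delta-\frac1{2\Delta^2}\Big)+\gamma_2(1-4)=-12,\\
F_v&=9+\gamma_1\Big(\frac1{2\Delta}-\frac1\Delta\Big)=-1=18\Delta^2\sigma_-.
\end{aligned}
$$

The other children of a root have $F_v=-10/\Delta>-12$. The siblings of a marked leaf have $F_v=-\gamma_2/\Delta>-12/\Delta$. Every remaining vertex has $F_v=0>\sigma_vd_v$. This proves optimality.

The rows of the five types have $1$, $r+1$, $3$, $\Delta+2$ and $\Delta+1$ nonzero entries, which gives the volume. Finally, $g(0)=0$ and $Ax^*=0$, so complementary slackness gives

$$-g(x^*)=\tfrac12\langle\sigma,x^*\rangle\le\tfrac92\sigma_+\le252r.\qquad∎$$

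**Lemma 7.** If $x$ has the accuracy required in Theorem 1, then its $r$ largest coordinates in $\Pi_2$ include a marked leaf.

**Proof.** By the optimality of $x^*$, formula (3) and Lemma 6,

$$\frac12\sum_{v\in\Pi_2}(x_v-x_v^*)^2\le g(x)-g(x^*)\le\frac{252r}{128}<2r.$$

So fewer than $r$ vertices of $\Pi_2$ have error at least $2$. In particular, some marked leaf has $x_v>2$. If the $r$ largest coordinates were all unmarked, each would exceed $2$ and have $x_v^*=0$. That would give $r$ such errors. ∎

### 6.3. Finding a marked leaf

By Lemma 7, an algorithm that uses $T$ queries can be extended to one that queries a marked leaf within $T+r$ queries, with at least the same success probability. We bound the cost of this search.

**Proof of Theorem 1.1.** An adversary answers that a vertex of $U$ is plain, unless it is the last unqueried vertex of its group. In that case it declares the vertex a root and places its whole tree on pool vertices that are so far unqueried and unused. It answers pool queries according to the trees already placed, and reports every leaf as unmarked.

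After $M-1$ queries, some group still has an unqueried vertex. Make that vertex the source. In every other group that has no root yet, make an unqueried vertex the root and give it a tree on unqueried, unused pool vertices. The pools are large enough for this. Each tree has $\Delta^2\ge M$ leaves, so we can mark an unqueried leaf in each.

The resulting instance agrees with all the answers, and no marked leaf has been queried. Hence $T+r\ge M$. ∎

**Proof of Theorem 1.2.** Draw a reference graph $\Gamma$ that has no source and has a root and a tree for each of the $r+1$ groups. The roots are uniform in their groups, and the trees are placed uniformly and disjointly in the pools.

Next, independently choose a uniform index $j$ and a uniform leaf of each tree. Delete the edges of tree $j$, turn its root into the source, and mark the chosen leaves of the other trees. This gives a random instance of the family. A query has the same answer in this instance and in $\Gamma$, unless it is made at a marked leaf or at a vertex of tree $j$.

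Fix the algorithm's random bits and run it on $\Gamma$ for at most $q\le M$ queries. This run does not depend on $j$ or on which leaves were chosen. It queries a marked leaf with probability at most $q/\Delta^2\le q/M$. It queries a vertex of tree $j$ with probability $\mathbb E[\tau]/(r+1)$, where $\tau$ is the number of trees it touches.

To bound $\mathbb E[\tau]$, condition at each step on the previous answers and on the full placement of every tree already touched. There are three ways to touch a new tree.

- The query is in a group that has already received at least $N/2$ queries. There are at most $2q/N$ such groups, and each contributes at most one tree.
- The query is in another group. If that group's tree is untouched, its root is uniform among at least $N/2$ unqueried vertices. The probability of a hit is at most $2/N$.
- The query is in a pool. At least $M\Delta^2$ vertices of that pool are unqueried and outside the touched trees. They are exchangeable, and at most $(r+1)\Delta^2$ of them lie in a tree. The probability of a hit is at most $1/N$.

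Thus $\mathbb E[\tau]\le4q/N$. On the random instance, the algorithm therefore queries a marked leaf within $q$ queries with probability at most $5q/M$. This is below $2/3$ when $q\le M/8$. Averaging over the random bits gives $T+r>M/8$. ∎

## 7. Variants

### 7.1. Other hard instances

**Quotas and a single seed.** Use one additional isolated vertex as the only seed, and keep $\rho$ and the normalization. Replace parity by the $r+1$ quotas $\sum_{v\in G_l}x_v\ge9$. The seed coordinate decouples, and $b_v=-12/\Delta$ everywhere else. The multipliers $\sigma_\pm+12/\Delta$ are positive, so the KKT check in Lemma 6 still applies. Both query bounds of Theorem 1 hold for computing $x^*$ exactly.

**Connected graphs.** Let $\alpha\le1/(128r)$. Double all conductances and the linear term of (3), keeping the degrees. Attach to each vertex $v$ a new vertex $v'\notin U$ of degree $18\Delta^2$, with conductance $d_v$. Join the new vertices by a fixed path of unit conductances. The conductances at each vertex sum to at most $63r$ times its degree, so loops can again complete the degrees.

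At the point of Lemma 6, every old $F_v$ and $\sigma_v$ doubles, and $F_{v'}\ge-9>\sigma_{v'}d_{v'}$. The minimizer is unchanged, and its volume at most doubles. A query at $v'$ can be simulated by a query at $v$. Both query bounds of Theorem 1 follow, with accuracy $1/256$.

### 7.2. Arbitrary convex constraints

**Lemma 8.** Let the Stieltjes matrices $Q$ and $Q'$ agree on the rows in $R$. Let $x$ and $x'$ be their minimizers over $X$, for the same $b$. If $\operatorname{supp}(x)\cap\operatorname{supp}(x')\subseteq R$, then $x=x'$.

**Proof.** Write $x=z+p$ and $x'=z+q$, where $z=\min\{x,x'\}$. Since $z$ is supported in $R$, symmetry gives $Qz=Q'z$. The vectors $p,q\ge0$ have disjoint supports. Adding the two first-order optimality conditions yields

$$0\ge\langle Qx-Q'x',x-x'\rangle=\langle Qp-Q'q,p-q\rangle\ge\langle p,Qp\rangle+\langle q,Q'q\rangle.$$

Hence $p=q=0$. ∎

**Proof of Theorem 3.** Let $R$ be the set of rows read so far. Among the Stieltjes matrices that agree with these rows, choose one whose minimizer $x'$ makes $B=\operatorname{supp}(x')\setminus R$ as small as possible. Since $Q$ is a candidate, $|B|\le|\mathcal S^*\setminus R|$.

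If $B=\emptyset$, return $x'$, which equals $x^*$ by Lemma 8. Otherwise, query $B$ and repeat.

A nonempty $B$ meets $\mathcal S^*$: if it did not, Lemma 8 would give $x'=x^*$ and hence $B\subseteq\mathcal S^*$. So $|\mathcal S^*\setminus R|$ decreases in every round. The total cost is at most $|\mathcal S^*|+(|\mathcal S^*|-1)+\dots+1$. ∎

### 7.3. Positive entries

**Proof of Theorem 4.1.** We keep the rows read so far in two disjoint sets $Z$ and $R$, both initially empty. The set $Z$ is a union of disjoint pairs with positive entries, so $|Z|\le2\nu$. Every positive off-diagonal entry of a row in $R$ lies in a column of $Z$.

Put $V=[n]\setminus Z$, and treat $y=x_Z$ as the parameter. Apply Lemma 5 to $Q_{V,V}$ and $b_V$, with

$$A=-Q_{Z,V},\qquad Y=\mathbb R^Z_{\ge0},\qquad\Psi(y)=\min_{x\in\mathbb R^V_{\ge0}}g(y,x).$$

The function $\Psi$ is strongly convex, as a partial minimum of $g$. It equals $\min_{x\ge0}g_y(x)$ plus a quadratic in $y$, so it is differentiable, with gradient $\nabla_Zg(y,x(y))$. Its minimizer over $Y$ is $y^*=x_Z^*$, and $x(y^*)=x_V^*$. On $K$ we have $x(y)=x^R(y)$, so the rows in $Z\cup R$ determine $\hat y$ and $H$.

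If $H=\emptyset$, return $(\hat y,x^R(\hat y))=x^*$. Otherwise, query a set $B$ given by Lemma 5.3. It has at most $2\nu+1$ elements.

While some $j\in B\setminus Z$ has $Q_{jl}>0$ for an index $l\notin Z\cup\{j\}$, query $l$ and add both $j$ and $l$ to $Z$. By symmetry and the invariant, $l\notin R$. Then add $B\setminus Z$ to $R$, which preserves the invariant.

By Lemma 5.3, each round reads a new good row or enlarges $Z$. There are at most $|\mathcal S^*|+\nu$ rounds, and at most $\nu$ extra queries in total. ∎

**Proof of Theorem 4.2.** Put $m=2\nu+1$ and $b=e_1+\dots+e_m$, and let $n$ be large. Take $m$ disjoint paths of $k$ vertices each, with path $l$ starting at vertex $l$. All other vertices are isolated. Call one of the paths *free*, and set

$$Q=\mathcal L+E+bb^\top.$$

Here $\mathcal L$ is the combinatorial Laplacian of the paths. The diagonal matrix $E$ has ones at the isolated vertices and at the last vertex of each nonfree path, and zeros elsewhere.

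The kernel of $\mathcal L+E$ is spanned by the indicator $\chi$ of the free path, and $\langle b,\chi\rangle=1$. Hence $Q\succ0$ and $Q\chi=b$, so $x^*=\chi$. The positive off-diagonal entries form a complete graph on $[m]$, whose matching number is $\nu$.

*Deterministic algorithms.* The adversary extends each path with unseen labels as it is explored. It declares any other queried vertex isolated, and it reports $E_{vv}=1$ at every queried last vertex. The queried vertices of each path form an initial segment.

After at most $mk-2$ queries, at least two path vertices are unqueried. If two paths have unqueried last vertices, either can be the free one. Otherwise, one path has its last two vertices unqueried. That path can be free, with more than one possible label for its last vertex. In both cases $x^*$ is undetermined.

*Randomized algorithms.* Choose the free path, and the labels of the noninitial path vertices, uniformly at random. Compare the run with a run on the matrix in which no path is free.

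As $n\to\infty$, with probability $1-o(1)$ none of the $q$ queries of the comparison run hits a path vertex before its label is known. That run then reaches at most $q/k$ last vertices. The two runs coincide unless one of these lies on the free path. The output of the comparison run is correct for at most one choice of free path. So the success probability is at most

$$\frac q{mk}+\frac1m+o(1),$$

which is below $2/3$ for $q\le mk/4$ and large $n$. ∎

## 8. Comparisons

**Dependence on the support.** For $r\ge1$ and $k\ge32$, apply Theorem 1 with $r'=\min\{r,\lfloor k/6\rfloor\}$ and $N=k-3r'$, padding with redundant constraints. The randomized lower bound is then at least $(r'+1)k/32$. Together with Theorems 2 and 3, this shows that the query complexity of (P) is

$$\Theta\big(k\min\{r+1,k\}\big).$$

**Dependence on $\alpha$.** For $\alpha\le1/64$, take $r=\lfloor1/(64\alpha)\rfloor$ and let $N$ grow. Theorem 1 gives $\Omega(\operatorname{vol}(\mathcal S^*)/\alpha)$ queries at constant accuracy, already for $N$ polynomial in $1/\alpha$. On weighted graphs, no bound of the accelerated form $\widetilde{\mathcal O}(\operatorname{vol}(\mathcal S^*)/\sqrt\alpha)$ can therefore hold uniformly in the number of parity constraints. This does not exclude running times with an additional factor $|\mathcal S^*|$, such as that of ASPR in [MWP23].

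**Open questions.** The proof of Theorem 1 uses edge weights and degrees that are not known in advance. We do not know whether the factor $r+1$ is necessary on simple unweighted graphs. We also leave open the best constant for randomized algorithms, and whether the bound of Theorem 3 can be attained in polynomial time for linear constraints.
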